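# The Amplification Exponent of Uncertainty Sampling in Misspecified Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward function is only $\epsilon$-close to the assumed RKHS ball, the regret bound of Bogunovic and Krause for Phased GP Uncertainty Sampling contains the term $\epsilon T\sqrt{\gamma_T}$. For Matérn kernels, whose posterior mean resembles a local average, one might expect the factor $\sqrt{\gamma_T}$ to be an artifact of the analysis. We determine the true factor on $[0,1]^d$ for every Matérn-$\nu$ kernel with $\nu+d/2$ an integer. After $t$ steps of uncertainty sampling, the posterior mean amplifies the worst misspecification by $\gamma_t^{\alpha+o(1)}$, where $\alpha$ is given by a singular exponent of the polyharmonic equation *outside* a corner of the cube. The exponent vanishes for $d\le3$. For $d\ge4$ it exceeds a positive absolute constant, and it tends to $\frac12-\frac3{2d}$ as $\nu\to\infty$. The amplification causes real regret: the exponent $\frac12$ in the bound for Phased GP Uncertainty Sampling cannot be replaced by any smaller constant, even for Matérn kernels on cubes.

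## 1 Introduction

Kernelized bandit algorithms assume that the reward function has small norm in a reproducing kernel Hilbert space (RKHS) [2]. Bogunovic and Krause [1] allow a uniform error $\epsilon$ in this assumption. Their main algorithm does not need to know $\epsilon$, and it uses two standard ingredients: sampling where the Gaussian process (GP) posterior variance is largest, and estimating with the posterior mean. Its regret is $\tilde O(\gamma_T\sqrt T+\epsilon T\sqrt{\gamma_T})$, where $\gamma_T$ is the maximum information gain.

The factor $\sqrt{\gamma_T}$ enters through a Cauchy–Schwarz inequality [1, Lemma 2]. That step is very wasteful if the estimate at a point depends mostly on nearby observations. This suggests a question: *by how much do uncertainty sampling and the posterior mean actually amplify misspecification, for a standard kernel on a standard domain?*

We answer it for Matérn kernels on the cube. Deep inside the cube the amplification is bounded. Near a corner, however, the estimate puts small weights on observations all along the boundary, and the absolute sum of these weights can be almost $\sqrt{\gamma_T}$.

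**Related work on misspecified bandits.** For some $d$-dimensional linear features, amplification of order $\sqrt d$ is unavoidable up to logarithms [3]. The misspecification term of [1] was also obtained in [4] with robust estimators.

The closest work is by Maran and Szepesvári [5], who measure amplification by the Lebesgue constant of population kernel ridge regression. They prove polylogarithmic bounds for Fourier-diagonal product kernels with monotone spectra, and they construct a special Fourier-diagonal kernel that attains the square-root bound. They also give a domain-splitting algorithm that uses $\epsilon$ and has misspecification term $\tilde O(\epsilon T)$ under local spectral assumptions. These results do not determine the Lebesgue constant of the ordinary Matérn kernel on a cube, or the regret of the algorithm of [1]. For uncertainty sampling in the realizable case see [6], and for recent work on the order of $\gamma_T$ see [7].

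**Related work on stability and corner singularities.** For Sobolev kernel interpolation at $N$ quasi-uniform points, the Lebesgue constant is $O(\sqrt N)$ [8]. Uniform bounds are known on closed manifolds [9], infinite lattices [10] and intervals [11].

The continuous analogue of a uniform bound is the Agmon–Miranda maximum principle. For polyharmonic functions it holds on Lipschitz domains of dimension at most three, and it can fail at conical points in higher dimensions [12, 13]. This is the source of the dimension threshold below. We borrow several tools from that literature:

- corner exponents, their lower bound $\frac12$, their variational description, and dual singular solutions [14];
- Savaré's translation argument [15];
- the classical hole-filling and Campanato iterations;
- a boundary regularity theorem of Verchota and Pipher–Verchota [16, 17].

**Contributions.**

- We find the exact growth exponent $\alpha$ of the amplification under uncertainty sampling (Theorem 1).
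- We show that $\alpha$ is bounded away from zero over all $d\ge4$ and all our kernels, and that its supremum in dimension $d$ is $\frac12-\frac3{2d}$ (Theorem 2).
- We derive matching bounds on simple regret (Proposition 1) and a cumulative regret lower bound for the unmodified algorithm of [1] (Theorem 3).

## 2 Problem statement

Let $D=[0,1]^d$. Let $k$ be a Matérn kernel with smoothness $\nu>0$, any length scale, and $k(x,x)=1$. **Throughout, $s=\nu+d/2$ is an integer.** This includes the Matérn-$\frac12$, $\frac32$ and $\frac52$ kernels in every odd dimension.

In round $t$ the learner picks $x_t\in D$ and observes $f^*(x_t)+\eta_t$, where the $\eta_t$ are independent and $\sigma$-sub-Gaussian. As in [1],
$$f^*=\tilde f+m,\qquad \|\tilde f\|_k\le B,\qquad \|m\|_\infty\le\epsilon. \tag{1}$$
The cumulative regret is $R_T^*=\sum_{t\le T}(\sup_D f^*-f^*(x_t))$.

Fix $\lambda>0$ and let $G_t$ be the Gram matrix of $x_1,\dots,x_t$. We write $k_t$ for the posterior covariance, $\sigma_t^2(x)=k_t(x,x)$ for the posterior variance, and $\mu_t^*$ for the posterior mean. The maximum information gain is $\gamma_t=\max\frac12\log\det(I+G_t/\lambda)$, taken over all designs. The posterior mean from exact values of a function $m$ is
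$$S_tm(x)=[k(x,x_i)]_{i\le t}^\top(G_t+\lambda I)^{-1}[m(x_i)]_{i\le t}.$$

*Uncertainty sampling* chooses $x_t\in\arg\max_D\sigma_{t-1}$, with arbitrary ties. Its *amplification factor* is
$$\Lambda_t=\sup_{\|m\|_\infty\le1}\ \max_{x\in D}|S_tm(x)|.$$
Thus $\epsilon\Lambda_t$ is exactly the largest bias that misspecification can cause. The analysis of [1] gives $\Lambda_t=O(\sqrt{\gamma_t})$.

## 3 Amplification under uncertainty sampling

### 3.1 The posterior as a boundary value problem

The RKHS of $k$ on $\mathbb R^d$ is $H=H^s(\mathbb R^d)$, with
$$\langle u,w\rangle_k=\sum_{j=0}^sc_j\int_{\mathbb R^d}\nabla^ju\cdot\nabla^jw,\qquad c_j>0.$$
Define
$$V=\lambda^{-1}\sum_{i\le t}\delta_{x_i},\qquad A(u,w)=\langle u,w\rangle_k+\int uw\,dV,\qquad h=t^{-1/(2s)}.$$
The covariance $k_t$ is the reproducing kernel of $(H,A)$. Hence
$$\sigma_t^2(x)=\sup_{A(u,u)\le1}u(x)^2,\qquad A(S_tm,w)=\int mw\,dV,\qquad \Lambda_t=\max_{x\in D}\int|k_t(x,\cdot)|\,dV. \tag{2}$$
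For $v\in H$, the residual $u=v-S_tv$ satisfies
$$A(u,w)=\langle v,w\rangle_k\quad(w\in H),\qquad A(u,u)\le\|v\|_k^2. \tag{3}$$

The length $h$ is the resolution of the design, and $\gamma_t\asymp h^{-d}$. Posterior correlations decay exponentially through the interior of $D$. There are no observations outside $D$, so correlations can travel much further through the exterior.

### 3.2 The exact exponent

Near a face of codimension $n$, the cube looks like the cone $K_n=[0,\infty)^n\times\mathbb R^{d-n}$. Call a possibly complex-valued $W\in H^s(U)$ *admissible for $K_n$* in an open set $U$ if $W=0$ on $U\cap K_n$ and $\Delta^sW=0$ in $U\setminus K_n$.

Consider the nonzero functions $P$ that are admissible in every bounded open set, for some $K_n$ with $1\le n\le d$, and are homogeneous:
$$P(\theta x)=\theta^{\nu+\omega}P(x)\qquad(\theta>0).$$
The *corner exponent* $\kappa=\kappa(d,\nu)$ is the infimum of $\operatorname{Re}\omega$ over these functions. The example $P=(-x_1)_+^s$ gives $\kappa\le d/2$.

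**Theorem 1.** *For every $\lambda>0$, every length scale and every way of breaking ties,*
$$\Lambda_t=\gamma_t^{\alpha+o(1)}\quad\text{as }t\to\infty,\qquad \alpha=\max\Big\{0,\ \frac12-\frac{1+\kappa}d\Big\}.$$

The formula has three parts. Correlations between a corner and points at distance $r$ are damped by $(h/r)^\kappa$. Restricting to the boundary layer, where the weights concentrate, costs another factor $(h/r)^{1/2}$. That layer has about $(r/h)^{d-1}$ cells, so passing from an $\ell^2$ norm to an $\ell^1$ norm gains $(r/h)^{(d-1)/2}$. Appendix B proves the resulting upper bound, and Appendix C shows that it is attained.

The proofs use only two properties of the measure $V$ on $D$: cubes of side $h$ have mass $O(h^{-2\nu})$, and the posterior variance on $D$ is $O(h^{2\nu})$. They therefore also apply to $V=h^{-2s}\,dx|_D$, which gives the population operator of [5] with uniform inputs.

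### 3.3 The size of the exponent

**Theorem 2.**

1. *We have $\kappa\ge\frac12$. Hence $\alpha=0$ for $d\le3$, and $\alpha\le\frac12-\frac3{2d}$ for $d\ge4$.*
2. *For each $\tau\in(\frac12,1)$ there is $C_\tau$ such that $\kappa<\tau$ whenever $d\ge2$ and $s\ge C_\tau d$. Hence, for fixed $d\ge4$, $\alpha\to\frac12-\frac3{2d}$ as $\nu\to\infty$.*
3. *There is an absolute constant $\alpha_0>0$ such that $\alpha\ge\alpha_0$ for all $d\ge4$ and all $\nu$.*

For example, the Matérn-$\frac52$ kernel has polynomial amplification on $[0,1]^5$. By the uniform boundedness principle, for $d\ge4$ there is even a fixed continuous function whose noise-free posterior means are unbounded along the uncertainty sampling sequence.

## 4 Consequences for regret

First suppose that the learner runs uncertainty sampling for $T$ rounds and recommends $\hat x\in\arg\max_D\mu_T^*$, as in [6]. Let $r_T(\epsilon)$ be the supremum of $\mathbb E[\sup_D f^*-f^*(\hat x)]$ over the class (1), and let $\rho_T=T^{-\nu/(2\nu+d)}\sqrt{\log T}$.

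**Proposition 1.** *For $d\ge4$ there are $c,C>0$ such that, for all large $T$ and all $\epsilon>0$,*
$$c\min\{1,\epsilon\Lambda_T\}-C\rho_T\ \le\ r_T(\epsilon)\ \le\ C\epsilon\Lambda_T+C\rho_T.$$

So for any fixed $\epsilon>0$, however small, the worst-case simple regret eventually exceeds a constant that does not depend on $\epsilon$.

Next consider Phased GP Uncertainty Sampling [1, Algorithm 2]. Episode $e$ restarts from the prior and runs $t=2^{e-1}$ steps of uncertainty sampling on the active set $D_e$, where $D_1=D$. It then keeps the points $x\in D_e$ with
$$\mu_t^*(x)+\beta_{t+1}\sigma_t(x)\ge\max_{D_e}(\mu_t^*-\beta_{t+1}\sigma_t),\qquad \beta_{t+1}=B+\frac{\sigma}{\sqrt\lambda}\sqrt{2\log(1/\delta)+2\gamma_t}.$$
Using the realized information gain in place of $\gamma_t$ changes nothing below.

**Theorem 3.** *Let $\nu>d/2$ and $0<\alpha'<(\alpha-\frac2\nu)(1-\frac d{2\nu})$. Fix $B,\lambda,\sigma>0$, $\delta\in(0,1)$, the noise distribution, and a deterministic rule for ties. There are arbitrarily large $T$, each with an $\epsilon\ge\gamma_T/\sqrt T$ and a continuous $f^*$ satisfying (1), for which Phased GP Uncertainty Sampling has*
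$$\mathbb E R_T^*\ge\epsilon T\gamma_T^{\alpha'}.$$

The condition $\epsilon\ge\gamma_T/\sqrt T$ ensures that the realizable term $\gamma_T\sqrt T$ cannot account for the loss. The range $\nu>d/2$ is the one in which that term is sublinear. By Theorem 2, every $\alpha'<\frac12-\frac3{2d}$ is allowed once $\nu$ is large, so the exponent $\frac12$ of [1, Theorem 2] cannot be lowered uniformly over Matérn kernels on cubes.

## 5 Conclusion

For Matérn kernels, the amplification caused by uncertainty sampling is governed by the corners of the domain, and it can be close to $\sqrt{\gamma_T}$. Our results are asymptotic and concern specific algorithms, not the minimax regret. They do not cover non-integer $s$, where the RKHS norm is nonlocal. We also do not improve the cumulative regret upper bound, since later active sets need not be cubes. Finding the worst exponent over all compact active sets is a natural next problem.

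## References

1. I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.
2. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
3. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
4. R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.
5. D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
6. S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.
7. D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
8. S. De Marchi, R. Schaback. Stability of kernel-based interpolation. Adv. Comput. Math. 32, 2010.
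9. T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J. Math. Anal. 42, 2010.
10. A. Bejancu. Uniformly bounded Lebesgue constants for scaled cardinal interpolation with Matérn kernels. arXiv:2009.00711, 2020.
11. T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.
12. J. Pipher, G. Verchota. Maximum principles for the polyharmonic equation on Lipschitz domains. Potential Anal. 4, 1995.
13. V. Maz'ya, J. Rossmann. On the Agmon–Miranda maximum principle for solutions of strongly elliptic equations in domains of $\mathbb R^n$ with conical points. Ann. Global Anal. Geom. 10, 1992.
14. V. Kozlov, V. Maz'ya, J. Rossmann. *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations.* AMS, 2001.
15. G. Savaré. Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. 152, 1998.
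16. G. Verchota. The Dirichlet problem for the polyharmonic equation in Lipschitz domains. Indiana Univ. Math. J. 39, 1990.
17. J. Pipher, G. Verchota. Dilation invariant estimates and the boundary Gårding inequality for higher order elliptic operators. Ann. of Math. 142, 1995.

# Supplementary Material

## A Useful definitions and auxiliary results

Constants may depend on the fixed parameters, but never on $t$ or on ties. Except in Lemma 1, $t$ is large.

Let $Q(z,r)=z+(-r,r)^d$ and $\mathbf 1=(1,\dots,1)$. For a box $X$, let $X^a$ be the set of its points at distance at least $a$ from $\partial X$. A *cutoff at scale $r$* is a smooth $\chi$ with values in $[0,1]$ and $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2s$. Put
$$\|u\|_{U,r}^2=\sum_{j=0}^sr^{2(j-s)}\int_U|\nabla^ju|^2,\qquad E(u;U)=\int_U|\nabla^su|^2+\int_Uu^2\,dV.$$
Let $|u|_{U,r}^2$ be the first sum without its term $j=s$. We call $u\in H$ a *solution in $U$* if $A(u,w)=0$ for all $w\in H$ supported in $U$.

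We often use the commutator $[\chi](u,w)=A(\chi u,w)-A(u,\chi w)$. The terms containing $V$ cancel, and every remaining term contains a derivative of $\chi$. A term with $s$ derivatives on $w$ has at most $s-1$ on $u$, so one integration by parts leaves at most $s-1$ on $w$. For a cutoff at scale $r\le1$ whose gradient is supported in $U$, this gives
$$|[\chi](u,w)|\le C\|u\|_{U,r}\,|w|_{U,r}. \tag{4}$$
The same bound holds at all scales for the form $\int\nabla^su\cdot\nabla^sw$.

**Lemma 1 (the design).** *For all $t\ge1$, we have $\gamma_t\asymp h^{-d}$, $\sigma_t\asymp h^\nu$ on $D$, and $V(Q(z,h))\le Ch^{-2\nu}$ for every $z$.*

*Proof.* Let $q$ be a cube of side $\ell$. Suppose that the RKHS unit ball of some kernel satisfies $\|u\|_{L^\infty(q)}+\ell^\nu\|\nabla^su\|_{L^2(q)}\le b$. We claim that the Gram matrix $G$ of any $N$ points of $q$ satisfies
$$\log\det(I+G/\lambda)\le C(Nb^2)^{d/(2s)}. \tag{5}$$

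Split $q$ into $L^d$ equal cubes. The functions that are $L^2$-orthogonal on each piece to polynomials of degree below $s$ form a subspace of codimension at most $CL^d$. By the Bramble–Hilbert lemma, its unit ball is bounded by $CbL^{-\nu}$ on $q$. Thus $G$ is a matrix of rank at most $CL^d$ plus a positive semidefinite matrix of trace at most $CNb^2L^{-2\nu}$. Together with $\operatorname{tr}G\le Nb^2$, this bounds the $j$th eigenvalue by $CNb^2j^{-2s/d}$. Now (5) follows from $\int_0^\infty\log(1+yx^{-2s/d})\,dx=Cy^{d/(2s)}$.

Taking $q=D$ gives $\gamma_t\le Ch^{-d}$. The greedy rule gives $t\log(1+\max_D\sigma_t^2/\lambda)\le2\gamma_t$, so $\max_D\sigma_t\le Ch^\nu$.

By pigeonhole, some cube of side $h$ in $D$ has $V$-mass at most $Cth^d=Ch^{-2\nu}$. Testing (2) with a cutoff supported there gives $\max_D\sigma_t\ge ch^\nu$. It follows that $\gamma_t\ge ch^{-d}$.

Now let $q\subset D$ be any cube of side $h$, and suppose that $N$ of the points chosen after time $\lfloor t/2\rfloor$ lie in $q$. The kernel $k_{\lfloor t/2\rfloor}$ satisfies the hypothesis of (5) with $b=Ch^\nu$. Each of the $N$ points had variance at least $ch^{2\nu}$ when it was chosen, and dropping observations only increases variances. The chain rule for determinants gives
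$$cNh^{2\nu}\le C(Nh^{2\nu})^{d/(2s)}.$$
Hence $N\le Ch^{-2\nu}=Ct^{\nu/s}$. Apply this to each earlier dyadic block of times, whose cubes are larger, and sum the geometric series. This bounds $V$. The cutoff test now applies around every $x\in D$ and gives $\sigma_t(x)\ge ch^\nu$. ∎

**Lemma 2 (equivalent norms).** *There is a constant $M$ such that $\|u\|_{X,h}^2\asymp E(u;X)$ for every box $X\subset D$ with sides at least $Mh$. Consequently, for $z\in D$ and $Mh\le r\le1$,*
$$\|u\|_{Q(z,r),r}^2\le CE(u;Q(z,r)),\qquad u(z)^2\le Ch^{2\nu}E(u;Q(z,Mh)). \tag{6}$$

*Proof.* By covering with bounded overlap, it suffices to treat a cube $q$ of side $Mh$. Lemma 1 and Sobolev embedding give $E(u;q)\le C\|u\|_{q,h}^2$.

For the converse, let $\chi$ be a cutoff at scale $Mh$, supported in $q$ and equal to one on its middle half. For a polynomial $p$ of degree below $s$, Lemma 1 and (2) give
$$\|p\|_{L^\infty(q)}^2\le Ch^{2\nu}A(\chi p,\chi p)\le CM^{-2\nu}\|p\|_{L^\infty(q)}^2+Ch^{2\nu}\int_qp^2\,dV.$$
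Here $C$ does not depend on $M$. Fix $M$ so that the first term on the right can be absorbed. Then $\|p\|_{q,h}^2\le C\int_qp^2\,dV$. Choosing $p$ with $\|u-p\|_{q,h}\le C\|\nabla^su\|_{L^2(q)}$ proves the converse.

The first bound in (6) follows from Poincaré's inequality, since $D$ fills a fixed fraction of $Q(z,r)$. The second is Sobolev embedding. ∎

**Lemma 3 (interior decay).** *Let $X\subset D$ be a box, and suppose that $|A(u,w)|\le\varphi\|w\|_{X,h}$ for all $w\in H$ supported in $X$. Then*
$$\|u\|_{X^a,h}\le Ce^{-ca/h}\|u\|_{X,h}+C\varphi.$$

*Proof.* Put $I_j=\|u\|_{X^{jh},h}^2$. Take a cutoff $\xi$ at scale $h$, supported in $X^{jh}$ and equal to one on $X^{(j+1)h}$. By Lemma 2 and (4),
$$I_{j+1}\le CA(\xi u,\xi u)=CA(u,\xi^2u)+C[\xi](u,\xi u)\le\tfrac12I_j+C\varphi^2+C(I_j-I_{j+1}).$$
Thus $I_{j+1}\le\theta I_j+C\varphi^2$ for a constant $\theta<1$. Iterating proves the lemma. ∎

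## B Proofs from Section 3.2 (upper bound)

The first step shows that only a fraction $h/r$ of the energy of a solution lies in $D$.

**Lemma 4 (boundary layer).** *Let $z\in D$, $Mh\le r\le\frac1{16}$, and $E(u;Q(z,4r))\le1$. Suppose that $|A(u,w)|\le r^{-s}\|w\|_{L^2}$ for all $w\in H$ supported in $Q(z,4r)$. Then some $u_0\in H$ vanishing on $D$ satisfies $E(u-u_0;Q(z,r))\le Ch/r$. Moreover,*
$$\int_{Q(z,r)}u^2\,dV\le Ch/r,\qquad \int_{Q(z,r)}|u|\,dV\le Ch^{-\nu}(r/h)^{d/2-1}. \tag{7}$$

*Proof.* By reflection, assume $z\in[0,\frac12]^d$. Let $\chi$ be a cutoff at scale $r$, equal to one on $Q(z,2r)$ and supported in $Q(z,3r)$. Put $\bar u=\chi u$, $F=A(\bar u,\cdot)$ and $I=\|\bar u\|_{D,h}$.

By (4) and (6), $|F(w)|\le C|w|_{\mathbb R^d,r}$. For $w$ supported in $D$, this is at most $C(h/r)\|w\|_{D,h}$. Lemma 3 gives
$$\|\bar u\|_{D^a,h}\le Ce^{-ca/h}I+Ch/r. \tag{8}$$

Take $a=Nh$, where the constant $N$ is chosen below. Let $\zeta$ be a cutoff at scale $a$, zero on $D^{2a}$ and one outside $D^a$. Then $u_0=(\zeta\bar u)(\cdot+2a\mathbf 1)$ vanishes on $D$.

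The functional $J(w)=A(w,w)-2F(w)$ satisfies $J(w)-J(\bar u)=A(w-\bar u,w-\bar u)$. Translation preserves $\|\cdot\|_k$, so $A(u_0,u_0)\le A(\zeta\bar u,\zeta\bar u)$. Therefore
$$A(u_0-\bar u,u_0-\bar u)\le A\big((1-\zeta)\bar u,(1-\zeta)\bar u\big)+2|F(u_0-\zeta\bar u)|.$$
The first term on the right is at most $C\|\bar u\|_{D^a,h}^2$. The second is at most
$$C(a/r)\|\zeta\bar u\|_{\mathbb R^d,r}\le C(a/r)(\|\bar u\|_{\mathbb R^d,r}+I)\le Ca/r.$$
The left side is at least $cI^2$ by Lemma 2. Hence
$$cI^2\le A(u_0-\bar u,u_0-\bar u)\le Ce^{-cN}I^2+CNh/r.$$
For a large constant $N$, this gives $I^2\le Ch/r$, the claim about $u_0$, and the first bound in (7).

For the second bound, let $L=\lceil C\log(2r/h)\rceil$. Split $D$ into the slabs $D^{jh}\setminus D^{(j+1)h}$ for $0\le j<L$, and the core $D^{Lh}$. Within $Q(z,3r)$, each slab has $V$-mass at most $Ch^{-2\nu}(r/h)^{d-1}$, and the core has mass at most $Ch^{-2\nu}(r/h)^d$. Cauchy–Schwarz and (8) bound $h^\nu\int|\bar u|\,dV$ by
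$$C(r/h)^{(d-1)/2}\sum_{j<L}\big(e^{-cj}\sqrt{h/r}+h/r\big)+C(r/h)^{d/2}(h/r)\le C(r/h)^{d/2-1}.\qquad∎$$

**Lemma 5 (cones).**

*(a) In any dimension, let $W$ be admissible for $K_n$ in $Q(z,1)$, with $z\in K_n$. For $0<\rho\le1$,*
$$\|W\|^2_{Q(z,1/2)\cap(K_n-\rho\mathbf 1),\,\rho}\le C\rho\int_{Q(z,1)}|\nabla^sW|^2.$$

*(b) In $\mathbb R^d$, under the same assumptions, for $\kappa'<\kappa$ and $0<\theta\le1$,*
$$\int_{Q(z,\theta)}|\nabla^sW|^2\le C\theta^{2\kappa'}\int_{Q(z,1)}|\nabla^sW|^2.$$

*(c) The infimum defining $\kappa$ is attained, for some $n$, by a function of $x_1,\dots,x_n$ alone.*

*Proof.* (a) We may assume that $W$ is real and that the integral on the right equals one. Let $\bar W=\chi W$, where $\chi$ is a cutoff supported in $Q(z,1)$ and equal to one on $Q(z,\frac12)$. By (4) and Poincaré's inequality,
$$\Big|\int\nabla^s\bar W\cdot\nabla^sw\Big|\le C\|w\|_{H^{s-1}}\quad\text{whenever }w\in H^s\text{ vanishes on }K_n. \tag{9}$$
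The translate $W_\rho=\bar W(\cdot+\rho\mathbf 1)$ vanishes on $K_n-\rho\mathbf 1\supset K_n$. Thus
$$\|\nabla^s(\bar W-W_\rho)\|_{L^2}^2=2\int\nabla^s\bar W\cdot\nabla^s(\bar W-W_\rho)\le C\rho.$$
This bounds the derivatives of order $s$ on $K_n-\rho\mathbf 1$. Poincaré's inequality along lines parallel to $\mathbf 1$ bounds the lower derivatives.

(b) Give the functions admissible in $Q(0,1)$ the norm $\|\nabla^s\cdot\|_{L^2}$, and put $\mathcal T_\theta W=\theta^{-\nu}W(\theta\,\cdot)$. Then $\|\mathcal T_\theta W\|^2=\int_{Q(0,\theta)}|\nabla^sW|^2$. Taking $w=\bar W$ in (9) and using Rellich's theorem shows that $\mathcal T_{1/2}$ is compact.

An eigenspace of $\mathcal T_{1/2}$ with nonzero eigenvalue is finite dimensional. The $\mathcal T_\theta$ act on it as a continuous semigroup, so it contains a common eigenvector with $\mathcal T_\theta P=\theta^\omega P$. This eigenvector extends homogeneously to $\mathbb R^d$. Conversely, each homogeneous admissible function is an eigenvector.

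Thus $2^{-\kappa}$ is the largest of the spectral radii for $n=1,\dots,d$, and the infimum is attained. Gelfand's formula gives (b) for $z=0$.

For general $z$, split $[\theta,1]$ at those of $z_1,\dots,z_n$ that lie in it. On each resulting interval $[r,R]$, each of these coordinates is at most $r$ or at least $R$. Replace the small coordinates by zero to get $z'$. In $Q(z',R)$, the set $K_n$ either fills the cube or agrees with one of our cones centered at $z'$, up to a permutation. If $R\ge4r$, apply the case $z=0$ using
$$Q(z,r)\subset Q(z',2r)\subset Q(z',R/2)\subset Q(z,R).$$
If $R<4r$, the bound for this interval is trivial. Multiplying at most $d+1$ such bounds proves (b).

(c) Let $P$ attain the infimum and let $i>n$. Translation in $x_i$ preserves $K_n$. Testing (9) with second difference quotients therefore shows that $\partial_iP\in H^s_{\rm loc}$. This derivative is admissible and homogeneous with exponent $\omega-1$. By minimality it is zero. ∎

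**Lemma 6 (decay of solutions).** *Let $\kappa'<\kappa$, $z\in D$ and $h\le r\le R\le1$. If $u$ is a solution in $Q(z,R)$, then*
$$E(u;Q(z,r))\le C(r/R)^{2\kappa'}E(u;Q(z,R)).$$

*Proof.* Assume $z\in[0,\frac12]^d$ and fix $\kappa''\in(\kappa',\kappa)$. Take $Mh\le\rho\le\min\{\frac1{16},\frac R4\}$ and normalize so that $E(u;Q(z,4\rho))=1$. Let $u_0$ be given by Lemma 4 at scale $\rho$.

Choose $\phi\in H_0^s(Q(z,\rho)\setminus D)$ so that $u_0-\phi$ is admissible for $K_d$ in $Q(z,\rho)$. Then
$$\|\nabla^s\phi\|_{L^2}^2=\int\nabla^s(u_0-u)\cdot\nabla^s\phi+\int\nabla^su\cdot\nabla^s\phi.$$
Since $\langle u,\phi\rangle_k=A(u,\phi)=0$, the last integral is a sum of lower-order terms. By (6) and Poincaré's inequality, it is at most $C\rho^2\|\nabla^s\phi\|_{L^2}$. Hence $\|\nabla^s\phi\|_{L^2}^2\le C(h/\rho+\rho^4)$.

Applying Lemma 5(b) to $u_0-\phi$ gives
$$E(u;Q(z,\theta\rho))\le C_1(\theta^{2\kappa''}+h/\rho+\rho^4)\,E(u;Q(z,4\rho)).$$
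Fix $\theta$ with $3C_1\theta^{2\kappa''}\le(\theta/4)^{2\kappa'}$. Iterate over the scales where $h/\rho$ and $\rho^4$ are both at most $\theta^{2\kappa''}$. The remaining scales cost a constant factor. ∎

**Proof of the upper bound in Theorem 1.** Fix $x\in D$ and put $g=k_t(x,\cdot)$. By Lemma 1, the points within $Ch$ of $x$ contribute $O(1)$ to $\int|g|\,dV$.

For $Mh\le r\le\frac1{16}$, let $A'$ be the form $A$ with all integrals restricted to the complement of $Q(x,4r)$. Define $w\in H$ by $A(w,\cdot)=A'(g,\cdot)$. Then $w$ is a solution in $Q(x,4r)$, and $A(w,w)\le A'(g,g)$. By (6) and Lemma 6,
$$A'(g,g)=A(w,g)=w(x)\le Ch^\nu(h/r)^{\kappa'}A'(g,g)^{1/2}.$$

Cover $\{y\in D:16r\le|y-x|_\infty\le32r\}$ by $O(1)$ cubes $Q(z,r)$ centered in this set. Each $Q(z,4r)$ avoids $Q(x,4r)$, and $g$ is a solution in it. By (7), this shell contributes at most $C(r/h)^{d/2-1-\kappa'}$ to $\int|g|\,dV$. Sum over dyadic $r$, use $\gamma_t\asymp h^{-d}$, and let $\kappa'\uparrow\kappa$. ∎

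If $x\in D^{1/4}$, Lemma 3 replaces $(h/r)^{\kappa'}$ by $e^{-cr/h}$ in this argument. Consequently,
$$|S_tm|\le C\|m\|_\infty\quad\text{on }D^{1/4}. \tag{10}$$

## C Proofs from Section 3.2 (lower bound)

Applying (3) to a function equal to one on $D$ shows that $\Lambda_t\ge1-o(1)$. This settles the case $\alpha=0$, so assume $\alpha>0$.

Take $P$ and $n$ from Lemma 5(c). Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^{d-n}$, and put
$$O=[0,\infty)^n,\qquad \tau=\kappa-\tfrac{d-n}2.$$
The degree of $P$ has real part $s-n/2+\tau$. In $\mathbb R^n$ we have $\int_{Q(0,\rho)}|\nabla^sP|^2=c\rho^{2\tau}$, so Lemma 5(a) gives $\tau\ge\frac12$. Since $n/2-1-\tau=d\alpha>0$, we have $n\ge4$.

We use the following special case of the $L^2$ regularity theorem of [16, 17]. It is obtained by applying that theorem after subtracting a smooth particular solution.

> Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with connected boundary. Let $f\in C_c^\infty(\Omega)$, and let $W\in H_0^s(\Omega)$ solve $(-\Delta)^sW=f$. Then the nontangential maximal function $\mathcal N$ of $|\nabla^sW|$, with any fixed aperture, belongs to $L^2(\partial\Omega)$.

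By standard elliptic regularity, $P$ is smooth from outside up to the open facets of $O$, and its derivatives of order below $s$ vanish there.

**Lemma 7.** *The normal derivative of $P$ of order $s$ is nonzero at some point of an open facet of $O$.*

*Proof.* We work in $\mathbb R^n$ and suppose the contrary. Let $\Sigma$ be the union of the faces of $O$ of codimension at least two, and let $\Sigma_\rho$ be its $\rho$-neighborhood. Each $Y=\partial_iP$ then lies in $H^s_{\rm loc}(\mathbb R^n\setminus\Sigma)$ and is locally admissible there.

Fix a real $f\in C_c^\infty(\mathbb R^n\setminus O)$. For large $R$, let $W$ be the solution above in $\Omega=Q(0,R)\setminus O$, extended by zero. This domain is star-shaped with respect to a ball, so it is Lipschitz with connected boundary.

We first bound $W$ far from the origin. Let $Z=\Omega\setminus Q(0,R/4)$, and define $W'\in H_0^s(\Omega)$ by $\int\nabla^sW'\cdot\nabla^s\phi=\int_Z\nabla^sW\cdot\nabla^s\phi$ for all $\phi\in H_0^s(\Omega)$. It is admissible in $Q(0,R/4)$. Apply Lemma 5(b) to its extension that is constant in $x''$. Together with Poincaré's inequality, this gives
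$$\int_Z|\nabla^sW|^2=\int fW'\le C_fR^{1/2-\tau}\Big(\int_Z|\nabla^sW|^2\Big)^{1/2}. \tag{11}$$

We next bound $W$ near $\Sigma$. Each point outside $O$ is $y-l\mathbf 1$, with $y\in\partial O$ and $l$ at most its distance from $O$. For fixed $R$ and $\rho\to0$, Poincaré's inequality along $\mathbf 1$ gives
$$\|W\|_{\Sigma_{2\rho}\cap Q(0,R/2),\rho}^2\le C\rho\int_{\partial\Omega\cap\Sigma_{C\rho}}\mathcal N^2=o(\rho). \tag{12}$$
By Lemma 5(a), the same squared norm of $P$ is $O(\rho)$.

Let $\zeta$ be the product of two cutoffs. The first has scale $R$, equals one on $Q(0,R/4)$ and is supported in $Q(0,R/2)$. The second has scale $\rho$, vanishes on $\Sigma_\rho$ and equals one outside $\Sigma_{2\rho}$. Since $\int\nabla^sY\cdot\nabla^s(\zeta W)=0$,
$$\int fY=\int\nabla^s(\zeta Y)\cdot\nabla^sW-\int\nabla^sY\cdot\nabla^s(\zeta W).$$
Expand this commutator as in (4), leaving at most $s-1$ derivatives on $Y$. By (12), the terms that differentiate the second cutoff total $\rho^{-1}O(\rho^{1/2})\,o(\rho^{1/2})=o(1)$. By (11) and Poincaré's inequality on the shell, the other terms total at most $C_fR^{-1}R^\tau R^{1/2-\tau}$.

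Letting $\rho\to0$ and then $R\to\infty$ gives $\int fY=0$. Thus $\nabla P=0$ and so $P=0$, a contradiction. ∎

**Proof of the lower bound in Theorem 1.** We construct data that are very small near $\partial D$, and use a singular test function to detect their effect near the face $x'=0$. All forms are extended bilinearly to complex functions. Fix $\vartheta\in(0,\frac14)$.

**The test function and the data.** The Kelvin transform $P^-(x')=|x'|^{2s-n}P(x'/|x'|^2)$ is admissible away from the origin, and its degree has real part $s-n/2-\tau$. It equals $P$ times a power of $|x'|$, so Lemma 7 also holds for $P^-$. After permuting coordinates, the facet in that lemma lies in $\{x_1=0\}$.

Choose a smooth real bump $\psi$, supported in $\{1<|x'|_\infty<3\}$ near a point of that open facet, so that $v_0=\psi x_1^{s-1}$ satisfies
$$\int\nabla^sP^-\cdot\nabla^sv_0=\pm(s-1)!\int_{\{x_1=0\}}\psi\,\partial_1^sP^-\ne0.$$
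The identity is integration by parts.

Let $z$ have $z'=0$ and $z''=\frac12\mathbf 1$. Let $\chi=\chi_1(x')\chi_2(x'')$ be a fixed cutoff supported in $Q(z,\frac14)$ and equal to one near $z$. For a small constant $b$, chosen below, set
$$p=\chi P^-,\qquad v=b^{s-n/2}v_0(x'/b)\chi_2(x''),\qquad u=v-S_tv.$$
Constants that depend on $b$ are written $C_b$. By scaling, $\|v\|_k\le C$ and $|\langle v,p\rangle_k|\ge cb^{-\tau}$ for small $b$. Indeed, the term with all $s$ derivatives in $x'$ has modulus a constant times $b^{-\tau}$, and the others are $O(b^{1-\tau})$.

Put $a=h\log^2(1/h)$. Let $\xi(x')$ be a cutoff at scale $a$, zero for $|x'|_\infty\le a/8$ and one for $|x'|_\infty\ge a/4$. Then $p_a=(\xi p)(\cdot-a\mathbf 1)$ vanishes on $D^a$, and $\|p_a\|_k\le Ca^{-\tau}$. By (3),
$$\int up_a\,dV=\langle v,p_a\rangle_k-\langle u,p_a\rangle_k. \tag{13}$$
As $t\to\infty$, the first term on the right tends to $\langle v,p\rangle_k$.

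**The pairing stays away from zero.** Define the tubes $T_\rho=\{x\in Q(z,\frac13):|x'|_\infty<\rho\}$. Partition $Q(z,\frac13)$ into $U_{8a}=T_{8a}$ and the shells $U_\rho=T_\rho\setminus T_{\rho/2}$ for $\rho=16a,32a,\dots$

The function $u$ is a solution in $\{|x'|_\infty<b\}$, and $A(u,u)\le C$. For $a\le\rho\le b$, cover $T_\rho$ by cubes of radius $\rho$ centered on a grid in the face $x'=0$. The concentric cubes of radius $b$ overlap at most $C(b/\rho)^{d-n}$ times. Lemma 6 with $\kappa'=\kappa-\vartheta$, together with (6), gives
$$\|u\|_{T_\rho,\rho}\le C\min\{1,(\rho/b)^{\tau-\vartheta}\}. \tag{14}$$
For $\rho>b$ this follows from (6) alone. Combining the same covering with (7) gives
$$\int_{U_\rho}u^2\,dV\le C_b\,h\,\rho^{2\tau-2\vartheta-1}. \tag{15}$$
For $\rho\ge b/4$, we obtain (15) instead from (7) with $r=\frac1{16}$, using $|\langle v,w\rangle_k|\le C_b\|w\|_{L^2}$.

Let $\zeta$ be a cutoff at scale $a$, zero on $D^{a/2}$ and one outside $D^{a/4}$. Lemma 3 with $\varphi=C_bh^s$ gives $\|(1-\zeta)u\|_{\mathbb R^d,h}\le C_bh^s$.

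Put $w=(\zeta u)(\cdot+a\mathbf 1)$. On the support of $\chi$, it vanishes whenever $x'\in O-\frac a2\mathbf 1$, and in particular wherever $\xi\neq1$. Since $\tau<s$, it follows that
$$\langle u,p_a\rangle_k=\langle w,p\rangle_k+o(1).$$

Admissibility of $P^-$ gives $\int\nabla_{x'}^sP^-\cdot\nabla_{x'}^s(\chi w)=0$. Subtract $c_s$ times this integral from $\langle w,p\rangle_k$. Every remaining term either has at most $s-1$ derivatives on $P^-$, or is supported where $\nabla\chi_1\neq0$. Homogeneity and (14) give
$$|\langle w,p\rangle_k|\le C\sum_\rho\rho^{1-\tau}\min\{1,(\rho/b)^{\tau-\vartheta}\}+o(1)\le C(1+b^{1-\tau})\log(1/b)+o(1).$$
Fix $b$ so small that this is much less than $b^{-\tau}$. Then (13) gives
$$\int|u||p_a|\,dV\ge1\quad\text{for all large }t. \tag{16}$$

**The pairing is controlled by $\Lambda_t$.** We have $|v|\le C_ba^{s-1}$ on $D\setminus D^{2a}$. For $x\in D\setminus D^a$, apply Lemma 3 to $k_t(x,\cdot)$ with $X=D^a$ and $\varphi=0$. By Cauchy–Schwarz,
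$$\int_{D^{2a}}|k_t(x,\cdot)|\,dV\le Ch^{-s}e^{-ca/h},$$
which is smaller than every power of $h$. Hence
$$|u|\le C_b(1+\Lambda_t)a^{s-1}\quad\text{on }D\setminus D^a. \tag{17}$$

We also have
$$V(U_\rho\setminus D^a)\le Ch^{-2s}a\rho^{n-1},\qquad \int_{U_\rho}|p_a|^2\,dV\le C(a/h)^{2s}a\rho^{-1-2\tau}. \tag{18}$$
The first bound follows from Lemma 1. For the second, use Lemma 2 and $\|\cdot\|_{U,h}\le(a/h)^s\|\cdot\|_{U,a}$. It remains to bound the squared norm of $P^-$ at scale $a$ on the part of $O-a\mathbf 1$ where $|x'|\asymp\rho$. Rescaling Lemma 5(a) bounds this by $C(a/\rho)\rho^{-2\tau}$. For $\rho=O(a)$, homogeneity alone suffices.

By (15) and (18), the shells with $\rho>h^{1-2\vartheta}$ contribute to (16) at most
$$C_b(a/h)^{s+1/2}\,h^{1-(1+\vartheta)(1-2\vartheta)}=o(1).$$
By (17), (18) and Cauchy–Schwarz, each remaining $U_\rho$ contributes at most $C_b(a/h)^{2s}(1+\Lambda_t)\rho^{n/2-1-\tau}$. Since $n/2-1-\tau=d\alpha>0$, summing gives
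$$\tfrac12\le C_b\log^{4s}(1/h)\,(1+\Lambda_t)\,h^{(1-2\vartheta)d\alpha}.$$
As $\vartheta$ was arbitrary and $\gamma_t\asymp h^{-d}$, the theorem follows. ∎

## D Proofs from Section 3.3 (size of the exponent)

For part 1 of Theorem 2, the extremal function satisfies $\int_{Q(0,\rho)}|\nabla^sP|^2=c\rho^{2\kappa}$. By Lemma 5(a) this is $O(\rho)$, so $\kappa\ge\frac12$.

For the other parts, fix $2\le n\le d$, and put $q=s-n/2$ and $O=[0,\infty)^n$. Let $\phi_\ell$ be the component of degree $\ell$ in the spherical harmonic expansion of $\phi\in H^s(\mathbb S^{n-1})$. Define
$$\mathcal B_\tau(\phi)=\sum_\ell\pi_\ell(\tau)\|\phi_\ell\|_{L^2}^2,\qquad \pi_\ell(\tau)=\prod_{j=0}^{s-1}\big((\ell+2j-q)^2-\tau^2\big).$$

**Lemma 8.** *Let $\tau>0$. If $\mathcal B_\tau(\phi)<0$ for some $\phi$ vanishing on $O\cap\mathbb S^{n-1}$, then $\kappa<\tau+\frac{d-n}2$. Hence $\alpha>(n/2-1-\tau)/d$.*

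*Proof.* For a spherical harmonic $Y$ of degree $\ell$,
$$-\Delta(r^yY)=(\ell-y)(\ell+y+n-2)r^{y-2}Y.$$
Iterating gives $(-\Delta)^s(r^{q+\tau}Y)=\pi_\ell(\tau)r^{q+\tau-2s}Y$.

Restrict $\mathcal B_\tau$ to the functions vanishing on $O$. After adding a multiple of $\|\phi\|_{L^2}^2$, it is equivalent to the squared $H^s$ norm, locally uniformly in $\tau$. Its lowest eigenvalue is therefore attained and is continuous in $\tau$.

At $\tau=0$ this eigenvalue is positive. Indeed, a null vector would be a finite sum of spherical harmonics that vanishes on an open set. So the eigenvalue is zero at some $\tau'\in(0,\tau)$. For a corresponding eigenfunction $\phi$, the function $r^{q+\tau'}\phi$ vanishes on $O$ and is polyharmonic outside it. It lies in $H^s_{\rm loc}$ because $\tau'>0$. Regard it as a function on $\mathbb R^d$. ∎

**Proof of part 2.** Fix $\tau\in(\frac12,1)$. We show that Lemma 8 applies whenever $s\ge C_\tau n$. In this proof, implicit constants depend only on $\tau$.

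On the sphere, let $g(y)$ be the multiple of $\prod_i(-y_i)_+$ with unit $L^2$ norm, and put
$$\phi(x)=\int_{\mathbb S^{n-1}}g(y)\,(x\cdot y)_+^q\,dy.$$
This function vanishes on $O$.

The function $g$ is a Dirichlet eigenfunction of a spherical orthant, with eigenvalue $n(2n-2)$. Also, $g(y)$ and $g(-y)$ have disjoint supports. These two facts give
$$\sum_{\ell>q/2}\|g_\ell\|^2\le\frac{8n^2}{q^2},\qquad \sum_\ell(-1)^\ell\|g_\ell\|^2=0. \tag{19}$$

Write $y_\ell=(\ell-q)/2$. By the Funk–Hecke formula, up to a positive factor independent of $\ell$,
$$\phi_\ell=\frac{g_\ell}{\Gamma(1-y_\ell)\,\Gamma(s+y_\ell)}.$$
So $\mathcal B_\tau(\phi)$ is a positive multiple of $\sum_\ell w_\ell\|g_\ell\|^2$, where
$$w_\ell=\frac{2\pi^2\,4^{-s}\,\pi_\ell(\tau)}{\Gamma(1-y_\ell)^2\,\Gamma(s+y_\ell)^2}.$$

We have $\pi_\ell(\tau)=4^s\prod_\pm\Gamma(s+y_\ell\pm\frac\tau2)/\Gamma(y_\ell\pm\frac\tau2)$. Use the reflection formula and $\Gamma(x+\frac\tau2)\Gamma(x-\frac\tau2)/\Gamma(x)^2=1+O(1/x)$. For $\ell\le q/2$, this gives
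$$w_\ell=\cos\pi\tau-(-1)^\ell\cos\pi q+O(1/q).$$

For all $\ell$ we have the recursion
$$w_{\ell+2}=w_\ell\Big(1-\frac{\tau^2}{(\ell+s+n/2)^2}\Big)\frac{(\ell-q)^2}{(\ell-q)^2-\tau^2}.$$
Here $\ell-q\in\frac12\mathbb Z$ and $\tau\notin\frac12\mathbb Z$, so the products of these factors are bounded. Thus $w_\ell=O(1)$ for all $\ell$, which also shows that $\phi\in H^s$. By (19),
$$\sum_\ell w_\ell\|g_\ell\|^2=\cos\pi\tau+O(1/q+n^2/q^2).$$
This is negative when $s\ge C_\tau n$. Taking $n=d$ proves part 2. ∎

**Proof of part 3.** We first show that $\alpha>0$ for every $d\ge4$, by applying Lemma 8 with $n=4$ and $\tau=1$. Note that $s>d/2$ forces $s\ge3$.

Let $\theta$ be the angle from $-\mathbf 1$ in $\mathbb R^4$. On $O$ we have $x\cdot\mathbf 1\ge|x|$, so $\theta\ge\theta_0:=2\pi/3$. We seek $\phi=\psi(\theta)/\sin\theta$, with $\psi\in H^s(\mathbb R)$ odd and supported in $[-\theta_0,\theta_0]$.

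The functions $\sin p\theta/\sin\theta$ are spherical harmonics of degree $p-1$ with equal norms. Moreover,
$$\pi_{p-1}(1)=(p^2-s^2)\Pi(p)^2,\qquad \Pi(p)=\prod_{j=1}^{s-1}(p+2j-s).$$
By Parseval's identity, $\mathcal B_1(\phi)$ is a positive multiple of
$$\int\big(|g'|^2-s^2|g|^2\big),\qquad g=\Pi(-i\partial_\theta)\psi. \tag{20}$$

Consider the Dirichlet modes $\sin(\frac{3j}4(\theta+\theta_0))$ on $[-\theta_0,\theta_0]$, extended by zero, with $1\le j\le s+1$ and $j\equiv s+1\pmod 2$. There are $\lfloor s/2\rfloor+1$ of them, and all have parity $(-1)^s$. By parity, requiring $\hat g$ to vanish at the roots of $\Pi$ imposes only $\lfloor s/2\rfloor$ linear conditions. So some nonzero combination $g$ of these modes satisfies them.

By the Paley–Wiener theorem, $\hat\psi=\hat g/\Pi$ defines a function in $H^s$ supported in $[-\theta_0,\theta_0]$. It is odd because $\Pi$ has parity $(-1)^{s-1}$.

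The frequencies of the modes are at most $3(s+1)/4\le s$. Hence (20) is negative unless $s=3$ and $g$ is a multiple of $\sin3\theta$. This exception violates the condition $\hat g(1)=0$, since
$$\int_{-\theta_0}^{\theta_0}\sin3\theta\,\sin\theta\,d\theta=-\tfrac{3\sqrt3}8.$$
Thus $\alpha>0$.

For uniformity, take $n=\min\{d,\lfloor s/C_{3/4}\rfloor\}$. If $n\ge4$, the proof of part 2 gives $\alpha\ge(n/2-7/4)/d\ge n/(16d)$. This is bounded below by an absolute constant, because $s>d/2$. Only finitely many pairs $(d,s)$ with $d\ge4$ have $n<4$, and each of them has $\alpha>0$. ∎

## E Proofs from Section 4 (regret)

Write $\mu_t^*=S_t\tilde f+S_tm+Z_t$, where $Z_t(x)=\lambda^{-1}\sum_ik_t(x,x_i)\eta_i$. Then
$$|S_t\tilde f-\tilde f|\le\|\tilde f\|_k\,\sigma_t,\qquad \mathbb E\max_D|Z_t|\le Ch^\nu\sqrt{\log t}. \tag{21}$$
The first bound follows from (2) and (3).

For the second, the weight vector of $Z_t(x)$ has Euclidean norm at most $\sigma_t(x)/\sqrt\lambda$. Since $\nu\ge\frac12$, the unit ball of $A$ is bounded in $C^{1/2}$. The weight vectors at $x$ and $y$ therefore differ by at most $C|x-y|^{1/2}$. Now apply the sub-Gaussian maximal inequality on a grid of mesh $t^{-3}$.

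**Proof of Proposition 1.** The simple regret is at most $2\sup_D|\mu_T^*-f^*|$, so (21) gives the upper bound.

For the lower bound, monotonicity in $\epsilon$ lets us assume $\epsilon\Lambda_T\le1$. Choose $m$ and $x_0$ with $S_Tm(x_0)=\epsilon\Lambda_T$. Let $\tilde f$ be a fixed smooth nonnegative bump supported in $D^{1/4}$, scaled to height $c\epsilon\Lambda_T$. Take $c\le\frac14$ small enough that $\|\tilde f\|_k\le B$.

By (21) and Markov's inequality, with probability at least $1-C\rho_T/(\epsilon\Lambda_T)$,
$$\max_D|\mu_T^*-\tilde f-S_Tm|\le\epsilon\Lambda_T/4.$$
On this event, (10) and $\Lambda_T\to\infty$ show that $\mu_T^*(x_0)>\max_{D^{1/4}}\mu_T^*$. Hence $\hat x\notin D^{1/4}$, and the regret is at least $c\epsilon\Lambda_T-2\epsilon\ge c\epsilon\Lambda_T/2$. Taking expectations proves the claim. ∎

**Proof of Theorem 3.** An elimination changes all later designs. We therefore arrange that nothing is eliminated before a chosen episode, and that this episode removes a neighborhood of the maximizer of $\tilde f$.

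**Choice of the episode.** In this proof, a subscript $j$ refers to episode $j$ as it would run on the whole cube. Let $b_j(x)$ be its final confidence width. Lemma 1 gives $b_j\asymp h_j^{\nu-d/2}$ on $D$. Define
$$N_j(g)=\max_{x,y\in D}\frac{g(y)-g(x)}{b_j(x)+b_j(y)},\qquad M_j=\max_{\|m\|_\infty\le1}N_j(S_jm).$$
Each $N_j$ is a seminorm. The episode eliminates nothing exactly when $N_j(\mu_j^*)\le1$.

By (2), $\int(S_jm)^2\,dV\le\int m^2\,dV$, so $|S_jm|\le\|m\|_\infty$ at some design point. Since $\Lambda_j\to\infty$, it follows that $M_j\asymp\Lambda_jh_j^{d/2-\nu}$ for large $j$. This grows at least geometrically in $j$. Hence there are $c_1\in(0,\frac1{10})$ and infinitely many $e$ with
$$M_e\ge\frac{1+4c_1}{1-2c_1}\max_{j<e}M_j.$$

Take such an $e$, and put $t=2^{e-1}$, $h=h_e$ and $\epsilon=(1+4c_1)/M_e$. Then $\epsilon\Lambda_e\asymp h^{\nu-d/2}$. Choose a continuous $m$ with $\|m\|_\infty\le\epsilon$ such that $g=S_em$ satisfies
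$$g(y_*)-g(x_*)=(1+4c_1)\big(b_e(x_*)+b_e(y_*)\big)$$
for some $x_*,y_*\in D$. For $j<e$ we have $N_j(S_jm)\le1-2c_1$.

**A neighborhood of $x_*$.** Put $r=h^{1+d/(2\nu)}$, so that $r^\nu=h^s$. By (2), $\|g\|_k\le C\epsilon h^{-s}$. Also $|g|\le\epsilon\Lambda_e$ on $D$. Sobolev embedding on a cube of side $r$ in $D$ gives, for $|x-x_*|\le r$,
$$|g(x)-g(x_*)|\le Ch^{\nu-d/2}(|x-x_*|/r)^{1/2}.$$
Applying the same embedding to the unit ball of $A$ and using (2) gives this bound for $b_e$ as well. Thus, for a small constant $c$,
$$g(y_*)-g(x)\ge(1+3c_1)\big(b_e(x)+b_e(y_*)\big)\quad\text{if }x\in D,\ |x-x_*|\le cr. \tag{22}$$

**The reward function.** Fix a smooth, compactly supported $\psi\ge0$ with $\psi(0)=1$ and $\psi(x)\le1-c\min\{1,|x|^2\}$. Put
$$\ell=h^{1-d/(2\nu)},\qquad \tilde f(x)=c_2\ell^\nu\psi\big((x-x_*)/\ell\big),\qquad f^*=\tilde f+m.$$
Then $\|\tilde f\|_k\le Cc_2$. For a small constant $c_2$, condition (1) holds, and (21) gives $N_j(S_j\tilde f)\le c_1$ for all $j\le e$.

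**Elimination.** By (21), $\mathbb E N_j(Z_j)\le C\sqrt j\,h_j^{d/2}$, which is summable. So there is $j_0$, independent of $e$, such that with probability at least $\frac12$ we have $N_j(Z_j)\le c_1$ for all $j\ge j_0$.

For each $j<j_0$, apply the standard confidence bound [1, Lemma 1 and Appendix A] to the zero function. It says that, with probability at least $1-\delta$, we have $|Z_j|\le(\beta-B)\sigma_j$ on $D$, where $\beta$ is the episode's multiplier. In that case $N_j(Z_j)\le1-B/\beta$. By independence, all these events hold together with probability at least $(1-\delta)^{j_0}/2$.

Assume that they hold. Since $\|f^*\|_\infty\to0$ as $e\to\infty$, the episodes $j<j_0$ eliminate nothing when $e$ is large. For $j_0\le j<e$,
$$N_j(\mu_j^*)\le(1-2c_1)+c_1+c_1=1,$$
so these episodes also eliminate nothing. By (22), episode $e$ then eliminates every point within $cr$ of $x_*$.

**Regret.** Every later round has regret at least
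$$c\,\ell^\nu(r/\ell)^2-2\epsilon\ \ge\ \epsilon\big(c\Lambda_eh^{2d/\nu}-2\big)\ =\ \epsilon\,\gamma_t^{\alpha-2/\nu+o(1)},$$
where the last step uses Theorem 1.

Let $T$ be the least integer with $T\ge4t$ and $\gamma_T/\sqrt T\le\epsilon$. At least half of the first $T$ rounds come after episode $e$. Since $\Lambda_e\le Ch^{-d/2}$, we have $\epsilon\ge ch^\nu$. Lemma 1 then gives $\gamma_t\ge c\gamma_T^{1-d/(2\nu)}$. Therefore
$$\mathbb E R_T^*\ge\epsilon T\gamma_T^{(\alpha-2/\nu)(1-d/(2\nu))-o(1)},$$
and taking $e$ large proves the theorem. ∎
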